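# On the Power and Limits of Progressive Sharpening for Global Merging in Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) explain the success of a single global merging in decentralized SGD by *progressive sharpening*: the assumption that the Hessian increases along the negative gradient, at every point. We determine what this assumption can deliver for losses that are bounded below and have bounded second and fourth derivatives. No such loss satisfies its strict form. Its non-strict form has many examples, and it bounds the third derivative by a dimension-free multiple of the **cube root of the gradient norm**.

Suppose also that the local losses differ by linear terms and the noise has a bounded sixth moment. The network term in the number of steps needed for a time-averaged squared gradient norm of $\varepsilon$ then improves from $\varepsilon^{-3/2}$ to $\varepsilon^{-7/6}$. For small $\varepsilon$ and sparse communication, we prove a matching lower bound. It covers every constant learning rate up to the stability limit and every sample-independent schedule of doubly stochastic matrices within the budget. The tight exponent becomes $5/4$ without sharpening, and returns to $3/2$ when local Hessians differ.

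## 1 Introduction

In decentralized learning, agents train on their own data and exchange parameters with a few peers. When exchanges are rare, the local models drift apart. Zhu et al. (2026) observed that their average can nevertheless be excellent, so that one global merging at the end recovers much of the accuracy of federated training.

Their explanation rests on a new assumption, progressive sharpening. From it they argue that the merged model of decentralized SGD (DSGD) matches the rate of parallel SGD whenever the disagreement among agents stays below a *critical consensus edge*. Near convergence this edge is proportional to the gradient norm. Kong et al. (2021) obtained the same order from smoothness alone, so it is unclear what the new assumption contributes.

> **Question:** *How much disagreement does progressive sharpening allow, and how much communication can it save?*

The assumption looks weak, since it fixes the sign of the third derivative in just one direction. Near an almost stationary point, however, a large third derivative lets the gradient turn quickly. We show that it must then turn toward a direction in which the sign is wrong.

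> **Main Finding:** *Non-strict progressive sharpening at every point, with fourth derivative bounded by $L_4$, implies $\|\nabla^3\mathcal L\|\le 40\,(L_4^2\|\nabla\mathcal L\|)^{1/3}$ in every dimension.*

**Contributions.**

- **Structural Observations.** For losses that are bounded below, the strict assumption of Zhu et al. contradicts their smoothness assumption (Theorem 1). Its non-strict form gives the inequality above (Theorem 2). For analytic losses, it also makes each connected component of the set of minimizers an affine subspace (Proposition 3).
- **Tight Rates.** When local losses differ by linear terms, the consensus edge has order $\|\nabla\mathcal L\|^{1/3}$ (Proposition 4). Under the assumptions of Section 5.1, we determine the worst-case complexity of constant-step DSGD for small $\varepsilon$ and sparse mixing. This includes the price of violating sharpening and the price of unequal Hessians (Theorems 5 and 6).
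- **Communication Allocation.** With sharpening, linear heterogeneity and a Polyak–Łojasiewicz (PL) condition, communication in a final window suffices for the last merged model. On one such loss, no amount of earlier communication can replace it (Proposition 7).

## 2 Related Work

**Convergence of the Merged Model.** The standard non-convex rate of DSGD is due to Koloskova et al. (2020). Takezawa et al. (2026) refine its dependence on the topology. Zhu et al. (2023) relate the averaged update to the gradient of a smoothed loss, and Versini et al. (2026) expand the stationary bias for strongly convex losses.

For Local SGD, a Lipschitz Hessian makes the error of the averaged gradient quadratic in the disagreement (Yuan & Ma, 2020; Glasgow et al., 2022). This corresponds to a square-root edge. Unequal Hessians add a linear error (Patel et al., 2024), and Patel et al. (2026) give nearly tight convex rates under Hessian heterogeneity. We borrow this decomposition and show that sharpening absorbs its quadratic part.

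Our lower bound follows Woodworth et al. (2020) and Glasgow et al. (2022) in combining scalar problems, one of which has asymmetric curvature. Their bounds concern periodic averaging. Our instance must obey sharpening and defeat arbitrary schedules.

**Progressive Sharpening.** Cohen et al. (2021) documented the phenomenon, and Damian et al. (2023) assume it for the top eigenvalue along a trajectory. Gan (2026) notes that the related "subquadratic" scalar losses have zero third derivative at their minimizer. Theorem 2 is a quantitative, multivariate statement of this kind that holds at every point. In spirit it resembles the inequality of Glaeser (1963) for nonnegative functions. We know of no earlier version of it.

## 3 Notations and Preliminaries

### 3.1 Non-IID Decentralized Learning

There are $m$ agents with losses $\mathcal L_k$ on $\mathbb R^d$, and $\mathcal L=\frac1m\sum_k\mathcal L_k$. DSGD with constant learning rate $\eta>0$ performs

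$$\theta_k^{(t+1)}=\sum_{l=1}^m W^{(t)}_{kl}\Big(\theta_l^{(t)}-\eta\nabla\mathcal L_l(\theta_l^{(t)};\xi_l^{(t)})\Big).$$

A *schedule* is a possibly random sequence of nonnegative doubly stochastic matrices $W^{(t)}$ that is independent of the samples. The merged model is $\bar\theta^{(t)}=\frac1m\sum_k\theta_k^{(t)}$. Unless stated otherwise, all agents start at one point $\theta^{(0)}$ with $\mathcal L(\theta^{(0)})-\mathcal L^\star\le\Delta$, where $\mathcal L^\star=\inf\mathcal L$. We use the convergence criterion of Zhu et al. (2026):

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\bar\theta^{(t)})\|^2\le\varepsilon.\tag{1}$$

We write $J=\frac1m\mathbf 1\mathbf 1^\top$ and $x_+=\max\{x,0\}$. Tensors carry the operator norm. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Communication Cost).** The cost of a mixing matrix is $q(W)=\frac1m\operatorname{Tr}(I-W)$. The *average cost* of a set of steps is the mean of $\mathbb E\,q(W^{(t)})$ over that set.

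This charges only for the weight placed on other agents' models. If each agent receives messages in at most a fraction $p$ of the steps, the average cost is at most $p$, whatever the graphs.

### 3.2 Progressive Sharpening

We call $\mathcal L$ *regular* if it is $C^4$, bounded below, and satisfies $\|\nabla^2\mathcal L\|\le1$ and $\|\nabla^4\mathcal L\|\le1$ everywhere. Any finite bounds $L_2,L_4$ reduce to these by rescaling $\theta$ and $\mathcal L$.

**Definition 2 (Sharpening).** A loss has *sharpening defect at most $\beta\ge0$* if

$$\nabla^3\mathcal L(\theta)[\nabla\mathcal L(\theta),v,v]\le\beta\,\|\nabla\mathcal L(\theta)\|\qquad\text{for all }\theta\text{ and all unit vectors }v.\tag{2}$$

It is *sharpening* if this holds with $\beta=0$.

Assumption 4 of Zhu et al. (2026) requires $\nabla\mathcal L^\top\nabla\operatorname{Tr}(\nabla^2\mathcal L\,\Sigma)<0$ at every point for every $\Sigma\succeq0$, where we exclude $\Sigma=0$. By diagonalizing $\Sigma$, this is the strict form of (2) with $\beta=0$.

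Sharpening losses include convex quadratics, $\sqrt{1+\|\theta\|^2}$, $\sum_i\log\cosh\theta_i$, and the non-convex $\sum_i(1-\cos\theta_i)$. The class is closed under rigid motions, rescaling and direct sums. At the other extreme, Taylor's formula gives $\|\nabla^3\mathcal L\|\le2$ for every regular loss, so $\beta=2$ imposes nothing.

## 4 Structural Observations

All numbered results are proved in Appendix B.

### 4.1 Strict Sharpening Cannot Hold Everywhere

A strict inequality in (2) with $\beta=0$ fails at any stationary point. This leaves open losses whose infimum is approached only at infinity, as happens with cross-entropy. The first theorem excludes those too.

> **Theorem 1 (No Strictly Sharpening Loss).** On a regular sharpening loss, every gradient flow trajectory converges exponentially fast to a stationary point. Consequently, no loss that is bounded below satisfies both Assumption 2 (smoothness) and Assumption 4 of Zhu et al. (2026).

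Their Propositions 2 and 3 therefore apply to no loss with a finite infimum. From now on we use the non-strict form.

### 4.2 Sharpening Controls the Whole Third Derivative

> **Theorem 2 (Cube-Root Inequality).** If $\mathcal L$ is regular and has sharpening defect at most $\beta$, then at every point
> $$\|\nabla^3\mathcal L(\theta)\|\le\max\big\{27\beta,\ 40\,\|\nabla\mathcal L(\theta)\|^{1/3}\big\}.$$

**Remark 1 (The Exponent Is Optimal).** For $0<a\le1$, the loss $a^4(1-\cos(\theta/a))$ is regular and sharpening. At $\theta=\pi a/2$ it has $|\mathcal L'|=a^3$ and $|\mathcal L'''|=a$.

### 4.3 Connected Minimizers Are Exactly Mergeable

> **Proposition 3.** If a regular sharpening loss is real-analytic, then each connected component of its set of global minimizers is an affine subspace on which the Hessian is constant.

On such a loss, mode connectivity is always linear. Minimizers from one component can be averaged with no increase in loss, however far apart they are.

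## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Mixing).** The matrices $W^{(t)}$ are independent, and for some $p\in(0,1]$,
$$\mathbb E\|(W^{(t)}-J)X\|_F^2\le(1-p)\|(I-J)X\|_F^2\qquad\text{for all }X\in\mathbb R^{m\times d}.$$

**Assumption 2 (Smoothness).** The global loss $\mathcal L$ is regular.

**Assumption 3 (Noise and Diversity).** Samples are independent across agents and steps. Stochastic gradients are unbiased, with $\mathbb E\|\nabla\mathcal L_k(\theta;\xi)-\nabla\mathcal L_k(\theta)\|^6\le\sigma^6$. Each map $\nabla\mathcal L_k-\nabla\mathcal L$ is bounded in norm by $\zeta$ and is $\tau$-Lipschitz, where $\tau\in[0,1]$.

**Assumption 4 (Sharpening).** The global loss has sharpening defect at most $\beta\in[0,2]$.

The case $\tau=0$ means that the local losses differ by linear terms, which may be large. Throughout, we set
$$\nu=\sqrt p\,\sigma+\zeta,\qquad b(r)=\tau r+\beta r^2+r^3.$$

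### 5.2 Convergence Analysis

We measure disagreement by the cubic mean $\Xi_t=\big(\frac1m\sum_k\|\theta_k^{(t)}-\bar\theta^{(t)}\|^3\big)^{1/3}$. It exceeds the usual root mean square by a factor of at most $m^{1/6}$.

> **Proposition 4 (Cube-Root Consensus Edge).** Under Assumptions 2–4, for $\eta\le1$ and conditionally on the current local models,
> $$\mathbb E\,\mathcal L(\bar\theta^{(t+1)})\le\mathcal L(\bar\theta^{(t)})-\frac\eta4\|\nabla\mathcal L(\bar\theta^{(t)})\|^2+2^{14}\eta\,b(\Xi_t)^2+\frac{\eta^2\sigma^2}{2m}.\tag{3}$$
> In particular, if $\tau=\beta=0$ and $\Xi_t\le\frac18\|\nabla\mathcal L(\bar\theta^{(t)})\|^{1/3}$, the merged model obeys the descent inequality of parallel SGD with coefficient $3\eta/16$.

**Remark 2 (More Smoothness Does Not Widen the Edge).** Give three agents the loss $1-\cos\theta$ and place them at $\bar\theta+(2r,-r,-r)$. Their gradients sum to zero when
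$$\tan\bar\theta=\frac{2\sin r-\sin2r}{2\cos r+\cos2r}\sim\frac{r^3}3\qquad(r\to0).$$
The merged model then makes no progress in that step, and $\Xi^3\sim10\,|\mathcal L'(\bar\theta)|$.

> **Theorem 5 (Upper Bound).** Under Assumptions 1–4, there is a constant learning rate for which DSGD satisfies (1) for all $T\ge C\,T^\star$, where
> $$T^\star=\Delta\left[\frac{\sigma^2}{m\varepsilon^2}+\frac1{p\varepsilon}+\frac{\sqrt p\,\sigma+\zeta}{p}\left(\frac1{\varepsilon^{7/6}}+\frac{\sqrt\beta}{\varepsilon^{5/4}}+\frac{\tau}{\varepsilon^{3/2}}\right)\right].$$

Let $T_0^\star$ denote $T^\star$ with $\tau$ set to zero.

> **Theorem 6 (Matching Lower Bound).** Let $m\ge2$, $0<p\le1/16$, $\beta\in[0,2]$, $\tau\in[0,1]$ and $0<\varepsilon\le c\min\{1,\Delta,\nu^6\}$. There is a problem on $\mathbb R^4$ satisfying Assumptions 2–4 on which the following hold for every constant $\eta\in(0,2]$.
>
> **(a)** For every schedule whose first $T$ steps have average cost at most $p$, criterion (1) requires $T\ge c\,T_0^\star$.
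>
> **(b)** If also $\varepsilon\le c\zeta^2$, then for $W^{(t)}\equiv(1-p)I+pJ$, criterion (1) requires $T\ge c\,T^\star$.

The matrix in (b) satisfies Assumption 1 and has cost at most $p$. So in these ranges Theorem 5 is tight in all its parameters. When $\tau=0$, part (a) shows in addition that rearranging the budget over graphs and time gains at most a constant factor.

*Table 1: Leading network term for small $\varepsilon$, per unit of $\Delta$. The last column takes $\sigma=\zeta=1$.*

| Setting | Network term | At most the noise term when |
|---|---|---|
| Smooth losses (Koloskova et al., 2020) | $O\big(\nu/(p\varepsilon^{3/2})\big)$ | $p\gtrsim m\varepsilon^{1/2}$ |
| Sharpening, unequal Hessians ($\beta=0,\tau=1$) | $\Theta\big(\nu/(p\varepsilon^{3/2})\big)$ | $p\gtrsim m\varepsilon^{1/2}$ |
| No sharpening, equal Hessians ($\beta=2,\tau=0$) | $\Theta\big(\nu/(p\varepsilon^{5/4})\big)$ | $p\gtrsim m\varepsilon^{3/4}$ |
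| **Sharpening, equal Hessians** ($\beta=\tau=0$) | $\Theta\big(\nu/(p\varepsilon^{7/6})\big)$ | $p\gtrsim m\varepsilon^{5/6}$ |

**Comparison and Technical Novelty.** Zhu et al. (2026) use the *sign* of the term that is quadratic in the disagreement, which requires $\eta>1/L_2$. Theorem 2 bounds its *size* by a multiple of $\|\nabla\mathcal L\|^{1/3}\Xi^2$. It can then be split between the descent term and the cubic remainder at any small learning rate.

Their expansion of the averaged update also has no first-order term. With non-IID data there is one, namely $\frac1m\sum_k\nabla^2\mathcal L_k(\bar\theta)(\theta_k-\bar\theta)$. Theorem 6(b) shows that sharpening cannot remove this first-order error.

The lower bound uses a loss with a concave derivative, on which all disagreement pushes the merged model in the same direction. Errors made at different times cannot cancel, and this lets one instance handle every schedule.

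### 5.3 Consequences for Communication Allocation

Criterion (1) weighs all steps equally. If only the last merged model matters, then timing does matter.

> **Proposition 7 (The Final Window).** Let $\tau=\beta=0$ and $\eta\le p/48$.
>
> **(a)** Suppose Assumptions 1–4 hold and $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^\star)$ for some $\mu\in(0,1]$. Start from arbitrary local models, and let $M=\mathcal L(\bar\theta^{(0)})-\mathcal L^\star+\frac1m\sum_k\|\theta_k^{(0)}-\bar\theta^{(0)}\|^6$. Then
> $$\mathbb E\|\nabla\mathcal L(\bar\theta^{(t)})\|^2\le CMe^{-\eta\mu t/2}+\frac C\mu\left[\frac{\eta\sigma^2}m+\Big(\frac{\eta\nu}p\Big)^6\right].$$
>
> **(b)** Let $m\ge2$ and $0<\eta\nu\le p\le1/16$. There is a scalar, $\frac18$-strongly convex problem satisfying Assumptions 2–4 with the following property. If $T\ge2\lceil1/\eta\rceil$ and the last $2\lceil1/\eta\rceil$ steps of a schedule have average cost at most $p$, then
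> $$\mathbb E\|\nabla\mathcal L(\bar\theta^{(T)})\|^2\ge c\,(\eta\nu/p)^6.$$

**Practical Guidance.** Part (a) may be started after a long silent phase or from different initializations. The length of the window depends only logarithmically on the resulting $M$. Part (b) holds even if the agents were fully synchronized until the window began. In this setting, the two parts justify the advice of Zhu et al. to communicate late.

## 6 Implications and Discussions

**Decentralized Learning.** Once stated non-strictly, progressive sharpening yields a polynomial saving in communication. The saving stops at the exponent $7/6$, and it disappears when local Hessians differ by a constant. A guarantee that beats the standard rate on non-IID data must therefore constrain the local losses as well as the global one.

**Model Merging.** Global sharpening gives mergeability because it is a rigid condition. In particular, it forces $\nabla^3\mathcal L=0$ at every stationary point. Even the two-layer scalar network with loss $\frac12(w_1w_2-1)^2$ has a nonzero third derivative at all its minimizers. For neural networks, the defect $\beta$ may be a more useful quantity to study than the exact sign condition.

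## A Limitations and Potential Questions

**Q: Is sharpening along the trajectory enough?**

**A:** Not in its non-strict form. Take the instance of Theorem 6 with $\beta=2$ and $\sigma=\tau=0$. By (8) below, the third coordinate of the merged model is always nonnegative. There (2) holds with zero on the right. The instance still needs order $\Delta\zeta/(p\varepsilon^{5/4})$ steps.

**Q: Would strict sharpening away from stationary points improve the rate?**

**A:** No. The proof of Theorem 6 uses only that each of four scalar problems satisfies (1). If $T$ is below the bound, one of them violates (1). For $\beta=0$, add a small positive multiple of $\log\cosh$ to each local loss of that problem. This makes $\mathcal L'\mathcal L'''<0$ away from the minimizer. The assumptions persist, and so does the violation, by continuity over finitely many steps with bounded noise.

**Q: How do the assumptions differ from those of Zhu et al.?**

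**A:** We do not require bounded gradients. Assumption 3 is stronger than theirs: it uses sixth moments, a diversity bound for each agent, and the parameter $\tau$. We do not claim Theorem 5 under a variance bound alone.

**Q: What do the lower bounds leave out?**

**A:** They concern DSGD with a constant learning rate. They do not cover gradient tracking, momentum, signed mixing weights or varying learning rates. None of our results disputes the experiments of Zhu et al.

## B Theory

We use the following published facts.

- **(F1)** A symmetric trilinear form on Euclidean space has norm $\max_{\|v\|=1}\mathcal T[v,v,v]$ (Banach, 1938).
- **(F2)** If $f$ is real-analytic, all its stationary points sufficiently near a given point $x$ have value $f(x)$, by the Łojasiewicz inequality. Its local minimizers are Lyapunov stable under gradient flow (Absil & Kurdyka, 2006).
- **(F3)** A linear map between spaces of $\mathbb C^d$-valued functions with norm at most $A$ on $L^2$ and $B$ on $L^\infty$ has norm at most $A^{1/3}B^{2/3}$ on $L^6$ (Riesz–Thorin; see Hytönen et al., 2016).
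- **(F4)** Martingale differences in a Hilbert space satisfy $\|\sum_jY_j\|_{L^6}\le5(\sum_j\|Y_j\|_{L^6}^2)^{1/2}$ (Burkholder, 1988, combined with Minkowski's inequality).
- **(F5)** A weighted sum $S$ of independent uniform signs with variance $V$ satisfies $\mathbb E|S|\ge\sqrt{V/2}$ (Szarek, 1976). Also $\mathbb P(S\ge\sqrt V/2)\ge3/32$, by symmetry, $\mathbb ES^4\le3V^2$ and the Paley–Zygmund inequality.

### B.1 Proof of Theorem 1

**Step (A): The Hessian Converges.** Let $\dot\theta=-\nabla\mathcal L(\theta)$, and write $g(t)$ and $H(t)$ for the gradient and Hessian along the flow. Then $\dot g=-Hg$, and sharpening gives $\dot H\succeq0$. Since $H$ is bounded, it has a limit $H_\infty$. The matrix $E(t)=H_\infty-H(t)$ is positive semidefinite and tends to zero. Since $\mathcal L$ is bounded below, $\int_0^\infty\|g\|^2dt<\infty$, so $\liminf_{t\to\infty}\|g\|=0$.

**Step (B): A Monotone Quantity.** Write $g=g_1+g_0$, where $g_1$ and $g_0$ lie in the positive and nonpositive spectral subspaces of $H_\infty$. Let $\lambda$ be the smallest positive eigenvalue of $H_\infty$, or $1$ if there is none. Choose $t_0$ with $\|E(t)\|\le\lambda/4$ for all $t\ge t_0$.

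Set $Q=\|g_0\|^2-\|g_1\|^2$. The cross terms in its derivative cancel because $E$ is symmetric. For $t\ge t_0$ this leaves
$$\tfrac12\dot Q=\langle g_0,(E-H_\infty)g_0\rangle+\langle g_1,(H_\infty-E)g_1\rangle\ge0.$$
So $Q$ is nondecreasing, and it tends to zero along a sequence of times going to infinity. Hence $Q\le0$, that is, $\|g\|\le\sqrt2\|g_1\|$ on $[t_0,\infty)$.

**Step (C): Exponential Decay.** For $t\ge t_0$,
$$\tfrac12\tfrac{d}{dt}\|g_1\|^2\le-\lambda\|g_1\|^2+\tfrac\lambda4\|g_1\|\|g\|\le-\tfrac\lambda2\|g_1\|^2.$$
Thus $\|\dot\theta\|=\|g\|$ decays exponentially, and $\theta(t)$ converges exponentially fast to a stationary point.

A loss that is bounded below and satisfies Assumptions 2 and 4 of Zhu et al. is regular and sharpening after rescaling. It therefore has a stationary point, where their strict inequality reads $0<0$. ∎

### B.2 Proof of Theorem 2

Let $g,H,\mathcal T$ be the first three derivatives at $\theta$. Put $a=\|\mathcal T\|$ and $r=a/40$. We assume $a>40\|g\|^{1/3}$, which means $\|g\|<r^3$, and prove $a\le27\beta$.

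**Step (A): Nearby Gradients Avoid a Cone.** By (F1) and the Lagrange condition, there is a unit vector $v$ with $\mathcal T[v,v]=av$. Let $\|h\|\le r$ and $G=\nabla\mathcal L(\theta+h)$. Since $\|\nabla^3\mathcal L(\theta+h)[v,v]-av\|\le r$, inequality (2) at $\theta+h$ gives
$$a\langle G,v\rangle\le(\beta+r)\|G\|.\tag{4}$$
Taylor's formula gives
$$G=Hh+\tfrac12\mathcal T[h,h]+R,\qquad\|R\|\le\|g\|+\tfrac16r^3\le\tfrac76r^3.\tag{5}$$

**Step (B): Some Nearby Gradient Points Toward $v$.** Write $v=v_1+v_0$, where $v_1$ is the projection onto the eigenspaces of $H$ with $|\lambda|>40r^2$.

*Case 1: $\|v_1\|>1/2$.* Choose $h$ in the span of those eigenspaces with $Hh=20r^3v_1/\|v_1\|$. Then $\|h\|\le r/2$, and
$$\|Hh\|=20r^3,\qquad\langle Hh,v\rangle\ge10r^3,\qquad\|\tfrac12\mathcal T[h,h]\|\le5r^3.$$

*Case 2: $\|v_1\|\le1/2$.* Choose $h=\pm rv_0$, with the sign that makes $\langle Hh,v\rangle\ge0$. Since $\mathcal T[v,v,v_1]=a\|v_1\|^2$,
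$$\mathcal T[v_0,v_0,v]=a-2a\|v_1\|^2+\mathcal T[v_1,v_1,v]\ge a(1-3\|v_1\|^2)\ge a/4.$$
Therefore
$$\|Hh\|\le40r^3,\qquad\langle\tfrac12\mathcal T[h,h],v\rangle\ge5r^3,\qquad\|\tfrac12\mathcal T[h,h]\|\le20r^3.$$

**Step (C): Conclusion.** In both cases (5) yields $\langle G,v\rangle\ge\frac{23}6r^3$ and $\|G\|\le\frac{367}6r^3$. Hence $\langle G,v\rangle>\|G\|/16$. By (4), $a/16<\beta+a/40$, so $a<\frac{80}3\beta\le27\beta$. ∎

### B.3 Proof of Proposition 3

Let $Z$ be the set of global minimizers. Fix $x\in Z$, and put $H=\nabla^2\mathcal L(x)$ and $K=\ker H$.

**Step (A): The Hessian Is Locally Maximal.** By Theorem 2, each stationary point of $\mathcal L$ is stationary for every entry of $\nabla^2\mathcal L$. Applying (F2) to these entries shows that all stationary points near $x$ have Hessian $H$. By stability and Theorem 1, the flow from any $y$ close enough to $x$ converges to such a point. The Hessian increases along the flow, so $\nabla^2\mathcal L(y)\preceq H$.

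**Step (B): The Minimizers Form a Subspace.** For small $v\in K$, Taylor's formula now gives $\mathcal L(x+v)\le\mathcal L(x)$, and equality holds because $x$ is a minimizer. By analyticity, $x+K\subseteq Z$. Near $x$, the loss is strictly convex on each slice $x+v+K^\perp$. So $Z$ coincides with $x+K$ near $x$.

By Step (A), the Hessian is locally constant on $Z$, hence constant on each component. The same local description therefore holds at every point of $x+K$. This makes $x+K$ a connected, open and closed subset of $Z$, so it is the component of $x$. ∎

### B.4 Proof of Proposition 4

Drop the time index. Put $g=\nabla\mathcal L(\bar\theta)$ and $e=\frac1m\sum_k\nabla\mathcal L_k(\theta_k)-g$.

**Step (A): Bound the Error of the Averaged Gradient.** The maps $\nabla\mathcal L_k-\nabla\mathcal L$ sum to zero at $\bar\theta$, so they contribute at most $\tau\Xi$ to $\|e\|$. When $\nabla\mathcal L(\theta_k)$ is expanded around $\bar\theta$, the linear terms average to zero. With Theorem 2,
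$$\|e\|\le\tau\Xi+\tfrac12\|\nabla^3\mathcal L(\bar\theta)\|\Xi^2+\tfrac16\Xi^3\le\tau\Xi+14\beta\Xi^2+20\|g\|^{1/3}\Xi^2+\tfrac16\Xi^3.$$
The term $20\|g\|^{1/3}\Xi^2$ is at most $\|g\|/2$ if $\|g\|^{2/3}\ge40\Xi^2$, and at most $127\Xi^3$ otherwise. Hence $\|e\|\le\frac12\|g\|+128\,b(\Xi)$.

**Step (B): Descent.** The merged model moves by $-\eta(g+e)$, plus centered noise with second moment at most $\eta^2\sigma^2/m$. For $\eta\le1$, smoothness bounds the expected change in loss by
$$-\eta\langle g,g+e\rangle+\frac\eta2\|g+e\|^2+\frac{\eta^2\sigma^2}{2m}=-\frac\eta2\|g\|^2+\frac\eta2\|e\|^2+\frac{\eta^2\sigma^2}{2m}.$$
Substituting $\|e\|^2\le\frac12\|g\|^2+2^{15}b(\Xi)^2$ gives (3). Under the edge condition, $2^{14}\Xi^6\le\|g\|^2/16$, which gives the last claim. ∎

### B.5 Proof of Theorem 5

For a random matrix with rows $X_k$, write $\|X\|_6=(\mathbb E\frac1m\sum_k\|X_k\|^6)^{1/6}$. Let $\delta^{(t)}$ have rows $\theta_k^{(t)}-\bar\theta^{(t)}$, and put $d_t=\|\delta^{(t)}\|_6$. Write $\Phi_{t,s}=W^{(t-1)}\cdots W^{(s)}$.

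> **Lemma B.1 (Sixth-Moment Consensus).** Under Assumptions 1–3, with $\eta\le p/48$ and arbitrary initial models,
> $$d_t\le4(1-p/12)^td_0+24\,\eta\nu/p.$$

*Proof.* Put $\kappa=1-p/6$. Consider the map $X\mapsto(\Phi_{t,s}-J)X$ from deterministic to random matrices, with uniform measure on the rows. Its $L^2$ norm is at most $(1-p)^{(t-s)/2}$ by Assumption 1. Its $L^\infty$ norm is at most $2$ by stochasticity. Both bounds extend to complex $X$. By (F3) and conditioning,
$$\|(\Phi_{t,s}-J)X\|_6\le2\kappa^{t-s}\|X\|_6\qquad\text{if $X$ is independent of }\Phi_{t,s}.\tag{6}$$

Let $A^{(s)}$ have rows $\nabla\mathcal L_k(\theta_k^{(s)})-\nabla\mathcal L(\bar\theta^{(s)})$, and let $Z^{(s)}$ be the gradient noise. Both are independent of $\Phi_{t,s}$, with $\|A^{(s)}\|_6\le\zeta+d_s$ and $\|Z^{(s)}\|_6\le\sigma$. Since $\Phi_{t,s}-J$ annihilates matrices with equal rows,
$$\delta^{(t)}=(\Phi_{t,0}-J)\delta^{(0)}-\eta\sum_{s<t}(\Phi_{t,s}-J)(A^{(s)}+Z^{(s)}).$$

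Given the whole schedule and a uniformly chosen row, the noise terms are martingale differences. By (F4) and (6), their sum has norm at most $10\sigma(\sum_{j\ge1}\kappa^{2j})^{1/2}\le18\sigma/\sqrt p$. Also $\sum_{j\ge1}\kappa^j\le6/p$. Therefore
$$d_t\le2\kappa^td_0+2\eta\sum_{s<t}\kappa^{t-s}d_s+18\,\eta\nu/p.$$
The claim follows by induction, using
$$2\eta\sum_{j\ge1}\kappa^j\le\frac14,\qquad2\eta\sum_{j\ge1}\Big(\frac{\kappa}{1-p/12}\Big)^j\le\frac{24\eta}p\le\frac12.\qquad∎$$

*Proof of the theorem.* Here $d_0=0$. Jensen's inequality gives $\mathbb E\,\Xi_t^6\le d_t^6$, and Minkowski's inequality then gives $\mathbb E\,b(\Xi_t)^2\le b(d_t)^2$. Summing (3), for $\eta\le p/48$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\bar\theta^{(t)})\|^2\le\frac{4\Delta}{\eta T}+\frac{2\eta\sigma^2}m+2^{16}\,b(24\eta\nu/p)^2.$$
With the convention $1/0=\infty$, set
$$r_\varepsilon=\min\Big\{\varepsilon^{1/6},\frac{\varepsilon^{1/4}}{\sqrt\beta},\frac{\varepsilon^{1/2}}\tau\Big\},\qquad\eta=c\min\Big\{p,\frac{m\varepsilon}{\sigma^2},\frac{p\,r_\varepsilon}\nu\Big\}.$$
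We have $b(xr_\varepsilon)\le3x\sqrt\varepsilon$ for $0\le x\le1$. So for small enough $c$, the last two terms are each at most $\varepsilon/3$. The first is at most $\varepsilon/3$ once $T\ge12\Delta/(\eta\varepsilon)$, and this threshold is $O(T^\star)$. ∎

### B.6 The Hard Instance

> **Lemma B.2.** For $\beta\in[0,2]$ and $r\in(0,1]$, there is a smooth convex $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=\phi'(0)=0$ and
> $$|\phi'|\le\tfrac18,\qquad|\phi'''|\le\tfrac1{72},\qquad\phi''\le\beta\ \text{ on }(-\infty,0],\qquad\phi(r)\ge\frac{\beta r^2+r^3}{864}.$$

*Proof.* Let $\Lambda(x)=(1+\beta-|x-1|)_+$. Define $72\phi''$ as the convolution of $(\Lambda-r/12)_+$ with a smooth probability density supported in $[-r/12,r/12]$. This function is nonnegative, $1$-Lipschitz, and lies between $\Lambda-r/6$ and $\Lambda$. The first three bounds follow, since $\int\Lambda\le9$ and $\Lambda\le\beta$ on $(-\infty,0]$. Finally,
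$$72\,\phi(r)\ge\int_0^r(r-x)\Big(\beta+x-\frac r6\Big)dx=\frac{\beta r^2}2+\frac{r^3}{12}.\qquad∎$$

Put $u(x)=x/4-\phi(x)$, so that $u(0)=0$ and $\frac18\le u'\le\frac38$. Put $\psi(x)=\min\{\tau x_+,\zeta/4\}$. Let $\chi\in\{-1,0,1\}^m$ have exactly $\lfloor m/2\rfloor$ entries of each sign. With independent uniform signs $\xi,\xi',\xi''$, the stochastic gradient of agent $k$ at $(x_1,x_2,x_3,x_4)$ is

$$\begin{pmatrix}\alpha x_1\\[2pt]\tfrac14x_2-\tfrac\sigma2\xi'\\[2pt]u(x_3)-\tfrac\zeta2\chi_k-\tfrac\sigma2\xi\\[2pt]\tfrac14x_4-\chi_k\big(\tfrac\zeta4+\psi(x_4)\big)-\tfrac\sigma2\xi''\,\mathbf 1\{\chi_k=1\}\end{pmatrix},\qquad\alpha=\frac{4\varepsilon}\Delta.\tag{7}$$

All agents start at $(\sqrt{\Delta/\alpha},0,0,0)$, and we assume $\varepsilon\le\min\{1,\Delta/128\}$. The global gradient is $(\alpha x_1,x_2/4,u(x_3),x_4/4)$, and the initial gap is $\Delta/2$. Assumptions 2 and 3 can be read off from (7) and Lemma B.2. For Assumption 4,
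$$\nabla^3\mathcal L[\nabla\mathcal L,v,v]=-\phi''(x_3)\,u(x_3)\,v_3^2,$$
which is nonpositive for $x_3\ge0$ and at most $\beta|u(x_3)|$ for $x_3<0$.

For $\eta\in(0,2]$ and $p\le1/16$, define
$$\rho=1-\frac\eta4,\qquad N=\Big\lceil\frac1\eta\Big\rceil,\qquad n=\min\Big\{N,\Big\lfloor\frac1{16p}\Big\rfloor\Big\},\qquad D=\eta\zeta n+\eta\sigma\sqrt n.$$
The quantity $D$ is the scale of the disagreement built up in $n$ silent steps. We will use that
$$1\le\eta N\le2,\qquad\rho^j\ge\tfrac34\ \ (0\le j<N),\qquad n\ge\min\Big\{\frac1\eta,\frac1{32p}\Big\}.$$

Let $x^{(t)}\in\mathbb R^m$ collect the agents' third coordinates, and put $P_t=\mathbb E\frac1m\sum_k\phi(x_k^{(t)})\ge0$. Averaging the update gives
$$\mathbb E\,\bar x^{(t)}=\eta\sum_{s<t}\rho^{t-1-s}P_s.\tag{8}$$

> **Lemma B.3 (Every Cheap Interval Creates Bias).** For any schedule and any interval $\mathcal I$ of at least $2n$ steps with average cost at most $2p$,
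> $$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}P_t\ge\phi(D/256).$$

*Proof.* **Step (A): Compare with a Linear Process.** Let $z^{(0)}=0$ and
$$z^{(t+1)}=W^{(t)}\Big(\rho z^{(t)}+\frac\eta2(\zeta\chi+\sigma\xi^{(t)})\Big).$$
The recursion for $x^{(t)}$ differs only by the nonnegative term $\eta\phi(x^{(t)})$ inside the bracket. So $x^{(t)}\ge z^{(t)}$ entrywise, and $\phi(x_k^{(t)})\ge\phi((z_k^{(t)})_+)$.

Put $a_t=\mathbb E\frac1m\|z^{(t)}\|_1$. Since $\mathbb E\,\bar z^{(t)}=0$, the positive parts of $z^{(t)}$ have expected average $a_t/2$. Jensen's inequality gives $P_t\ge\phi(a_t/2)$.

**Step (B): One Window.** For $t\ge n$, let
$$Y=z^{(t)}-\rho^n\Phi_{t,t-n}z^{(t-n)}=\frac\eta2\sum_{j=1}^n\rho^{j-1}\Phi_{t,t-j}(\zeta\chi+\sigma\xi^{(t-j)}).$$
Doubly stochastic matrices do not increase the $\ell_1$ norm, so $a_t+a_{t-n}\ge\mathbb E\frac1m\|Y\|_1$.

Condition on the schedule. Put $\gamma_k=\sum_{j=1}^n(1-W_{kk}^{(t-j)})$, whose mean over $k$ is $\bar\gamma_t=\sum_{j=1}^nq(W^{(t-j)})$. A diagonal entry of a product of nonnegative matrices is at least the product of the diagonal entries. Hence, for $j\le n$,
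$$(\Phi_{t,t-j})_{kk}\ge(1-\gamma_k)_+,\qquad\chi_k(\Phi_{t,t-j}\chi)_k\ge\chi_k^2-2\gamma_k.$$

Split $Y=Y^\zeta+Y^\sigma$ into its deterministic and noise parts. Pairing $Y^\zeta$ with $\chi$ and using $\frac1m\sum_k\chi_k^2\ge\frac23$ gives
$$\tfrac1m\|Y^\zeta\|_1\ge\tfrac14\eta\zeta n\,(1-3\bar\gamma_t)_+.$$
Keeping only agent $k$'s own signs in the variance of $Y_k^\sigma$, (F5) gives
$$\mathbb E|Y_k^\sigma|\ge\tfrac14\eta\sigma\sqrt n\,(1-\gamma_k)_+.$$
Since $Y^\sigma_k$ is symmetric, $\mathbb E|Y_k|$ is at least both $|Y_k^\zeta|$ and $\mathbb E|Y_k^\sigma|$, hence at least their mean. Averaging over $k$ and over the schedule,
$$a_t+a_{t-n}\ge\frac D8\,(1-3\,\mathbb E\bar\gamma_t).$$

**Step (C): Sum the Windows.** Sum over all $t$ with both $t$ and $t-n$ in $\mathcal I$. There are at least $|\mathcal I|/2$ such times, and the terms $\mathbb E\bar\gamma_t$ add up to at most $2pn|\mathcal I|\le|\mathcal I|/8$. Thus $2\sum_{t\in\mathcal I}a_t\ge D|\mathcal I|/64$. The claim follows from Step (A), because $\phi$ is convex and nondecreasing on $[0,\infty)$. ∎

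### B.7 Proof of Theorem 6

Use instance (7) with $r=\min\{\varepsilon^{1/6},\varepsilon^{1/4}/\sqrt\beta\}$, and suppose (1) holds. Each coordinate then satisfies (1) separately.

**Step (A): The First Coordinate Forces a Long Run.** Its squared gradient at time $t$ is $4\varepsilon(1-\eta\alpha)^{2t}$. If $\eta\alpha T\le1/2$, this exceeds $\varepsilon$ for all $t<T$. Therefore
$$\eta T\ge\frac{\Delta}{8\varepsilon}\ge16,\qquad T\ge8N.\tag{9}$$

**Step (B): The Second Coordinate Limits the Learning Rate.** For $t\ge N$, its merged value has variance
$$\frac{\eta^2\sigma^2}{4m}\sum_{j<t}\rho^{2j}\ge\frac{\eta\sigma^2}{8m}.$$
These times make up at least $7/8$ of the run, so
$$1/\eta\ge c\,\sigma^2/(m\varepsilon).\tag{10}$$

**Step (C): The Third Coordinate Limits the Disagreement.** The interval $\mathcal I=\{0,\dots,T-N-1\}$ has length at least $7T/8\ge2n$ and average cost at most $2p$. When (8) is summed over $t<T$, each $P_s$ with $s\in\mathcal I$ has coefficient at least $\eta\sum_{j<N}\rho^j\ge\frac34$. By Lemma B.3 and $|u(x)|\ge|x|/8$,
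$$\sqrt\varepsilon\ge\frac1T\sum_{t<T}\mathbb E|u(\bar x^{(t)})|\ge\frac18\cdot\frac34\cdot\frac78\,\phi(D/256)\ge\frac1{16}\phi(D/256).$$
By convexity and Lemma B.2, $\phi(Kr)\ge K\phi(r)\ge K\sqrt\varepsilon/864$ for all $K\ge1$. Hence $D\le Cr$.

Suppose $\eta\ge32p$. Then $n\ge1/\eta$, so $D\ge\zeta+\sigma\sqrt\eta\ge\nu$. This contradicts $D\le C\varepsilon^{1/6}$ when $\varepsilon\le c\nu^6$ with $c$ small enough. So $\eta<32p$ and $n\ge1/(32p)$, which gives
$$\frac{\eta\nu}{32p}\le D\le Cr.\tag{11}$$

Combining (9)–(11),
$$T\ge\frac{c\Delta}\varepsilon\Big(\frac{\sigma^2}{m\varepsilon}+\frac\nu{pr}\Big).$$
Since $\nu\ge r$, the right side is at least $c\,T_0^\star$. This proves (a).

**Step (D): The Fourth Coordinate Detects Unequal Hessians.** Let $W^{(t)}\equiv(1-p)I+pJ$, so that Steps (A)–(C) still apply. Let $y^{(t)}\in\mathbb R^m$ collect the fourth coordinates. By (1), $\sum_{t<T}\mathbb E|\bar y^{(t)}|\le4T\sqrt\varepsilon$. With $\omega=(1-p)\rho$, define
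$$E_t=p\sum_{s=1}^t\omega^{t-s}|\bar y^{(s)}|,\qquad w_k^{(t)}=(1-p)\eta\sum_{j=1}^t\omega^{j-1}\Big(\frac\zeta4+\frac\sigma2\,\xi_k''^{(t-j)}\Big).$$
Since $1-\omega\ge p$, we also have $\sum_{t<T}\mathbb E\,E_t\le4T\sqrt\varepsilon$.

Because $\psi\ge0$, induction on $t$ gives
$$y_k^{(t)}\ge w_k^{(t)}-E_t\ \ \text{if }\chi_k=1,\qquad y_k^{(t)}\le E_t\ \ \text{if }\chi_k=-1.$$
The function $\psi$ is nondecreasing and $\tau$-Lipschitz, with $\psi(0)=0$. Each sign is held by between a third and a half of the agents. Writing $w^{(t)}$ for any one of the identically distributed $w_k^{(t)}$, we obtain
$$\frac{\mathbb E\bar y^{(t+1)}-\mathbb E\bar y^{(t)}}\eta\ge\frac13\mathbb E\psi(w^{(t)})-\tau\,\mathbb E\,E_t-\frac14\mathbb E|\bar y^{(t)}|.$$
There are at least $T/3$ integers in $[T/2,T)$, so one of them, $t^*$, has $\mathbb E|\bar y^{(t^*)}|\le12\sqrt\varepsilon$. Summing over $t<t^*$ and using (9) and $\tau\le1$,
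$$\frac13\sum_{t<t^*}\mathbb E\psi(w^{(t)})\le\frac{12\sqrt\varepsilon}\eta+5T\sqrt\varepsilon\le6T\sqrt\varepsilon.\tag{12}$$

For $j\le n$ we have $(1-p)\omega^{j-1}\ge\frac{15}{16}\cdot\frac34\ge\frac12$. So for $t\ge n$, the variable $w^{(t)}$ has mean at least $\eta\zeta n/8$ and standard deviation at least $\eta\sigma\sqrt n/4$. By (F5), $\mathbb P(w^{(t)}\ge D/8)\ge3/32$. At least $3T/8$ times lie in $[n,t^*)$, so (12) yields
$$\min\{\tau D/8,\ \zeta/4\}\le512\sqrt\varepsilon.$$
When $\varepsilon\le c\zeta^2$ with $c$ small enough, this forces $\tau D\le C\sqrt\varepsilon$. By (9) and (11), $T\ge c\,\Delta\tau\nu/(p\varepsilon^{3/2})$. Together with (a), this proves (b). ∎

### B.8 Proof of Proposition 7

**Part (a).** Let $F_t=\mathbb E\,\mathcal L(\bar\theta^{(t)})-\mathcal L^\star$. Combine (3), the PL inequality and Lemma B.1, using $1-p/12\le1-4\eta$:
$$F_{t+1}\le\Big(1-\frac{\eta\mu}2\Big)F_t+C\eta(1-4\eta)^td_0^6+C\eta\Big(\frac{\eta\nu}p\Big)^6+\frac{\eta^2\sigma^2}{2m}.$$
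The factors $1-\eta\mu/2$ and $1-4\eta$ differ by at least $\eta$, so
$$\eta\sum_{s<t}(1-\eta\mu/2)^{t-1-s}(1-4\eta)^s\le(1-\eta\mu/2)^t.$$
Unrolling the recursion and using $\|\nabla\mathcal L\|^2\le2(\mathcal L-\mathcal L^\star)$ proves the claim.

**Part (b).** Use the third coordinate of (7) alone, started at zero, with $\beta=0$ and $r=2^{-13}\eta\nu/p$. Since $\eta\le p/48$, we have $n\ge1/(32p)$ and hence $D/256\ge r$. Apply Lemma B.3 to the last $2N$ steps. As $\rho^{2N-1}\ge\frac14$, equation (8) gives
$$\mathbb E\,\bar x^{(T)}\ge\frac\eta4\cdot2N\,\phi(r)\ge\frac{r^3}{1728}.$$
Therefore $\mathbb E\,u(\bar x^{(T)})^2\ge\frac1{64}\big(\mathbb E\,\bar x^{(T)}\big)^2\ge c\,(\eta\nu/p)^6$. ∎
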